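\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Yb}{\bar Y}

\begin{document}

\title{Does the Vanishing Gradient Bound Survive Nonlinearity? Sharp Sensitivity Estimates for Stiff Integrators on Convex Gradient Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the linear decay equation, the derivative of an A-stable numerical solution with respect to the stiffness $z$ is at most $|y_0|/z$, however many steps are taken. The exact solution of every convex gradient flow obeys the same bound. We ask whether the numerical solution of such a flow does. For the standard implicit Runge--Kutta families it does not, and we determine the loss. After $N$ steps, the best constant has exact order $\sqrt{\log N}$ for backward Euler and all Radau methods, and exact order $\sqrt N$ for all Gauss methods. It grows exponentially for methods that are not algebraically stable, even L-stable ones. Under two mild hypotheses on the tableau, the optimal order $\sqrt{\log N}$ is attained if and only if the method is algebraically stable and $|R(\infty)|<1$. The main tool is a discrete version of Brezis's smoothing theorem, valid for methods of arbitrary order with no restriction on the step size.
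\end{abstract}

\maketitle

\begin{quotation}
Current explanations of small gradients in stiff neural differential equations rest on the stability function, which describes a solver on linear problems. A neural vector field is nonlinear, so its Jacobian changes from one stage of the solver to the next. We study this effect for gradient flows of convex potentials, where the exact dynamics still satisfy the linear bound. Solvers that look alike on linear problems then behave very differently: the worst-case gradient can grow very slowly, polynomially, or exponentially with the number of steps. The Butcher tableau tells which case occurs.
\end{quotation}

\section*{Introduction}

Fronk and Petzold~\cite{FP} deduced from Cauchy's estimate that the stability function of an A-stable method satisfies $|R'(\zeta)|\le 1/|\mathrm{Re}\,\zeta|$ in the left half-plane. They interpreted this as a universal vanishing gradient problem for stiff neural ODEs. Their argument also applies to $R^N$, so the bound does not deteriorate over $N$ steps. Farenga and Manzoni~\cite{FM} and Chuharski et al.~\cite{CX} have since examined the resulting loss landscapes and training methods that avoid them, again using the linear test equation to analyze the solver.

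The natural nonlinear test equation for this bound is the gradient flow of a convex potential, such as an input convex neural network~\cite{AXK}. Indeed, Brezis's smoothing theorem~\cite{Br} gives the exact flow the same sensitivity bound, with the same constant. The bound therefore holds for discretized linear problems and for exact nonlinear ones. We ask what happens when discretization and nonlinearity are combined.

The classical nonlinear theory does not settle this. Algebraically stable Runge--Kutta methods are nonexpansive~\cite{BB,Cr}, and perturbations of their stage equations can be controlled uniformly in the stiffness~\cite{De,HW}. Together these facts give a sensitivity constant $O(N)$. To do better one must know how quickly the numerical trajectory slows down. For backward Euler this follows from the theory of the proximal point algorithm~\cite{BL,Gu}. For higher-order methods, Humphries and Stuart~\cite{HS} and Hairer and Lubich~\cite{HL} prove energy decay under step size restrictions that depend on the potential, and Ramirez and Salgado~\cite{RS} obtain energy estimates for diagonally implicit schemes. In the negative direction, Sanz-Serna and Zygalakis~\cite{SZ} construct convex potentials on which an explicit method fails to be contractive.

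In this work we prove a smoothing theorem for algebraically stable methods of arbitrary order, with constants independent of the potential, the dimension and the step size. We know of no earlier result of this kind for the higher-order Radau methods. The proof does not require the energy to decrease at each step. We then use the theorem, together with matching examples, to classify the growth of the sensitivity. The classical constant $O(N)$ is replaced by $\sqrt{\log N}$ for Radau methods and by $\sqrt N$ for Gauss methods, and neither order can be improved.

\section*{Background}

Let $V\in C^2(\mathbb R^d)$ be convex with a minimizer $y^*$, and consider
\[
\dot y=-\lambda\nabla V(y),\qquad \lambda>0 .
\]
For a constant step size $h$, put $z=h\lambda>0$. Translate so that $y^*=0$ and $V(0)=0$, and write $U=zV\ge0$. An $s$-stage Runge--Kutta method $(A,b)$ reads
\begin{equation}\label{rk}
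Y_{n,i}=y_n-\sum_j a_{ij}G_{n,j},\qquad y_{n+1}=y_n-\sum_i b_iG_{n,i},
\end{equation}
with $G_{n,i}=\nabla U(Y_{n,i})$. Let $H_{n,i}=\nabla^2U(Y_{n,i})$. The scaled sensitivity $S_n=z\,\partial y_n/\partial z$ satisfies $S_0=0$ and
\begin{equation}\label{sens}
\begin{aligned}
S_{n,i}&=S_n-\sum_j a_{ij}(H_{n,j}S_{n,j}+G_{n,j}),\\
S_{n+1}&=S_n-\sum_i b_i(H_{n,i}S_{n,i}+G_{n,i}).
\end{aligned}
\end{equation}
Our object of study is the smallest constant $\Gamma_N$ such that
\[
\left|\frac{\partial y_N}{\partial z}\right|\le \Gamma_N\,\frac{|y_0-y^*|}{z}
\]
for all $d$, $V$, $y^*$ and $y_0$. Rescaling $V$ shows that $\Gamma_N$ does not depend on $z$.

We use two hypotheses on the method. The second is needed only for lower bounds.
\begin{itemize}
\item[(H1)] $b^T\one=1$, and $\Lambda A+A^T\Lambda$ is positive definite for some positive diagonal matrix $\Lambda$.
\item[(H2)] The nodes $c_i=(A\one)_i$ are distinct modulo $1$.
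\end{itemize}
Hypothesis (H1) is the usual coercivity condition. It makes $A$ invertible and \eqref{rk} uniquely solvable for every $z$. It holds for the Gauss, Radau IA and Radau IIA methods, and for consistent diagonally implicit methods with positive diagonal (Ref.~\onlinecite{HW}, Sec.~IV.14). The Gauss and Radau methods also satisfy (H2). Set
\[
\nu=A^{-1}\one,\qquad r=R(\infty)=1-b^T\nu,\qquad B=\mathrm{diag}(b),\qquad M=BA+A^TB-bb^T .
\]
The method is \emph{algebraically stable} if all $b_i\ge0$ and $M$ is positive semidefinite. The Gauss and Radau methods are algebraically stable, with $M=0$ for Gauss and $r=0$ for Radau~\cite{HW}. Direct calculation gives
\begin{equation}\label{Mnu}
M\nu=rb+A^TB\nu,\qquad \nu^TM\nu=1-r^2,
\end{equation}
so algebraic stability implies $|r|\le1$.

Throughout, $c$ and $C$ denote positive constants that depend only on the method. For an $s$-tuple of vectors we write $|G_n|^2=\sum_i|G_{n,i}|^2$.

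We need two classical facts. First~\cite{BB,Cr}, if $X_i=x-\sum_ja_{ij}K_j$ and $x^+=x-\sum_ib_iK_i$, then expanding the square gives
\begin{equation}\label{id}
|x^+|^2=|x|^2-2\sum_ib_i\ip{K_i}{X_i}-\sum_{i,j}M_{ij}\ip{K_i}{K_j}.
\end{equation}
Second~\cite{De}, under (H1),
\begin{equation}\label{coer}
X_i+\sum_ja_{ij}K_j=f_i\ \text{ and }\ \ip{K_i}{X_i}\ge0\ \text{ for all }i
\quad\Longrightarrow\quad |X|+|K|\le C|f| .
\end{equation}
To see this, take the inner product with $\Lambda_{ii}K_i$ and sum over $i$.

By \eqref{coer}, the linear system \eqref{sens} is uniquely solvable for all positive semidefinite $H_{n,i}$, and its solution depends continuously on the data. The implicit function theorem therefore justifies the differentiation in $z$. It also follows that the forcing $G_n$ changes $S_{n+1}$ by at most $C|G_n|$, uniformly in the Hessians.

\section*{Exact Sensitivity of the Nonlinear Test Equation}

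Let $\dot u=-\nabla V(u)$ and $u(0)=y_0$. By convexity, $|\dot u|$ is nonincreasing and $V(u)\le\ip{\nabla V(u)}{u}$. Hence $t^2|\dot u|^2+2tV(u)+|u|^2$ is nonincreasing, which yields Brezis's estimate $t|\dot u(t)|\le|y_0|$. The exact solution at time $Nh$ is $u(Nz)$, so
\[
\left|\frac{\partial}{\partial z}u(Nz)\right|\le\frac{|y_0|}{z}.
\]
If $V$ is quadratic and the method is A-stable, then $y_N$ satisfies the same inequality: diagonalize the Hessian and apply the estimate of Ref.~\onlinecite{FP} to $R^N$ on the negative axis. In both reference cases, the analogue of $\Gamma_N$ is at most $1$.

\section*{Asymptotic Behavior of the Numerical Trajectory}

Let $\omega_n$ be the diameter of the set of stage values of steps $n$ and $n+1$. We will see that $\sum_n\omega_n$ controls the sensitivity, so we estimate these diameters first.

\subsection*{Theorem 1 (Unconditional Discrete Smoothing)}

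Let the method satisfy (H1) and be algebraically stable with all $b_i>0$. Then
\begin{equation}\label{sm1}
\sum_{n\ge0}\omega_n^2\le C|y_0|^2 .
\end{equation}
If moreover $|r|<1$, then
\begin{equation}\label{sm2}
\sum_{n\ge0}(n+1)|G_n|^2\le C|y_0|^2,
\end{equation}
and for all $n$ and $i$,
\begin{equation}\label{sm3}
|\nabla V(Y_{n,i})|\le\frac{C|y_0|}{(n+1)z},\qquad V(Y_{n,i})\le\frac{C|y_0|^2}{(n+1)z}.
\end{equation}

\subsection*{Proof}

Put $\alpha=A^Tb$ and $\bar\alpha=\sum_j\alpha_j$, and define
\begin{gather*}
\Yb_n=\sum_ib_iY_{n,i},\qquad x_n=y_n-\Yb_n=\sum_j\alpha_jG_{n,j},\\
E_n=\sum_ib_iU(Y_{n,i}),\qquad \varepsilon_n=E_n+|G_n|^2 .
\end{gather*}
We keep track of the slack in the convexity inequalities:
\[
D(v,Y)=U(v)-U(Y)-\ip{\nabla U(Y)}{v-Y}\ge0,\qquad
D_{m,n}=\sum_{i,j}b_ib_jD(Y_{m,i},Y_{n,j}).
\]

\emph{Step 1: Preliminary estimates.}
Apply \eqref{id} with $x=y_n$ and use $\ip{G_{n,i}}{Y_{n,i}}\ge U(Y_{n,i})$. This gives $|y_{n+1}|^2+2E_n\le|y_n|^2$. Together with \eqref{coer},
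\begin{equation}\label{basic}
\sum_nE_n\le\tfrac12|y_0|^2,\qquad |Y_n|+|G_n|\le C|y_0| .
\end{equation}
The stages thus lie in a fixed ball. On that ball, $0\le U(Y-t\nabla U(Y))\le U(Y)-\frac t2|\nabla U(Y)|^2$ for some $t>0$ depending on $U$. Hence $\sum_n\varepsilon_n<\infty$. We use this fact only to justify convergence; $t$ will not enter any constant.

Applying \eqref{id} with $x=y_n-\Yb_m$ gives, for all $m,n\ge0$,
\begin{equation}\label{evi}
|y_{n+1}-\Yb_m|^2-|y_n-\Yb_m|^2+2D_{m,n}\le2(E_m-E_n).
\end{equation}
This is a Runge--Kutta form of the evolution variational inequality used for backward Euler in Ref.~\onlinecite{NSV}.

\emph{Step 2: The slack between neighboring steps is summable.}
For $l\in\mathbb Z$ and $k\ge0$, define
\[
\varphi(l)=\sum_{n-m=l}|y_n-\Yb_m|^2,\qquad
\delta(l)=\sum_{n-m=l}D_{m,n},\qquad F(k)=\sum_{|l|\le k}\delta(l),
\]
where $m,n\ge0$. Two points belonging to steps $m$ and $n$ differ by at most $C\sum_j|G_j|$, with $j$ running between $m$ and $n$ inclusive. Therefore $\varphi(l)$ and $\delta(l)$ are at most $C(1+|l|)^2\sum_n\varepsilon_n$. In particular, $F$ grows at most polynomially.

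Summing \eqref{evi} over $n-m=l$ gives
\[
\varphi(l+1)-\varphi(l)+2\delta(l)\le
\begin{cases}
2\sum_{n<l}E_n,& l\ge0,\\
|y_0-\Yb_{-l-1}|^2-2\sum_{n<-l}E_n,& l<0 .
\end{cases}
\]
Let $k\ge1$ and sum over $-k\le l<k$. The energy terms cancel in pairs, apart from a nonpositive one at $l=-k$. Thus
\begin{equation}\label{F1}
2F(k-1)\le\varphi(-k)-\varphi(k)+Ck^2\sum_{n<k}\varepsilon_n .
\end{equation}

The key point is that, up to initial terms, $\varphi(-k)-\varphi(k)$ is controlled by the slack at lags $\pm k$ alone. Expanding $|x_n+\Yb_n-\Yb_m|^2$ and inserting the definition of $D$ gives
\[
|y_n-\Yb_m|^2=|\Yb_n-\Yb_m|^2+q_n-2\bar\alpha E_m+2\rho_{m,n},
\]
where
\begin{align*}
q_n&=|x_n|^2+2\sum_j\alpha_j\bigl(U(Y_{n,j})+\ip{G_{n,j}}{\Yb_n-Y_{n,j}}\bigr),\\
\rho_{m,n}&=\sum_{i,j}b_i\alpha_jD(Y_{m,i},Y_{n,j}).
\end{align*}
Here $|q_n|\le C\varepsilon_n$ and $|\rho_{m,n}|\le QD_{m,n}$, with $Q=\max_j|\alpha_j|/b_j>0$. In $\varphi(-k)-\varphi(k)$ the terms $|\Yb_n-\Yb_m|^2$ cancel by symmetry, while the terms $q_n$ and $E_m$ telescope. Hence
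\begin{align*}
\varphi(-k)-\varphi(k)&=\sum_{n<k}(q_n+2\bar\alpha E_n)+2\sum_{m\ge0}(\rho_{m+k,m}-\rho_{m,m+k})\\
&\le C\sum_{n<k}\varepsilon_n+2Q\bigl(F(k)-F(k-1)\bigr).
\end{align*}
Insert this in \eqref{F1} and collect the terms $F(k-1)$ on the left, as in Widman's hole-filling argument~\cite{Wi}. With $\theta=Q/(Q+1)<1$,
\[
F(k-1)\le\theta F(k)+Ck^2\sum_{n<k}\varepsilon_n .
\]
Since $\theta^kF(k)\to0$, iteration yields
\begin{equation}\label{F2}
F(1)\le C\mathcal E,\qquad \mathcal E:=\sum_{n\ge0}\theta^{n/2}\varepsilon_n .
\end{equation}

\emph{Step 3: From slack to distances.}
Let $a$ and $e$ range over the stages of steps $n$ and $n+1$. If $\sum_a\xi_a=0$, the definition of $D$ gives
\begin{equation}\label{pair}
\Bigl\langle\sum_e\eta_eG_e,\sum_a\xi_aY_a\Bigr\rangle
=\Bigl(\sum_e\eta_e\Bigr)\sum_a\xi_aU(Y_a)-\sum_{a,e}\xi_a\eta_eD(Y_a,Y_e).
\end{equation}
Consider the vectors
\[
W_n=\Yb_{n+1}-\Yb_n,\qquad W_{n,i}=Y_{n,i}-\Yb_n-(c_i-\bar\alpha)W_n .
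\]
Each has the form $\sum\xi_aY_a$ with $\sum\xi_a=0$. By \eqref{rk}, each also has the form $\sum\eta_eG_e$, with $\sum\eta_e=-1$ for $W_n$ and $\sum\eta_e=0$ for $W_{n,i}$. All these coefficients depend only on the method. Writing $\mu_n=\sum_{m,m'\in\{n,n+1\}}D_{m,m'}$, we obtain from \eqref{pair}
\[
|W_n|^2\le E_n-E_{n+1}+C\mu_n,\qquad |W_{n,i}|^2\le C\mu_n .
\]
Since $\sum_n\mu_n\le2F(1)$, it follows from \eqref{F2} that
\begin{equation}\label{om}
\sum_n\omega_n^2\le C\bigl(E_0+F(1)\bigr)\le C\mathcal E .
\end{equation}
By \eqref{basic}, $\mathcal E\le C|y_0|^2$. This proves \eqref{sm1}.

\emph{Step 4: The weighted estimate.}
The stage equations say that $\sum_ja_{ij}G_{n,j}=x_n+\Yb_n-Y_{n,i}$. Therefore
\begin{equation}\label{split}
G_{n,i}=\nu_ix_n+g_{n,i},\qquad |g_n|\le C\max_i|Y_{n,i}-\Yb_n|\le C\omega_n .
\end{equation}
Substitution in \eqref{rk} gives $x_{n+1}=rx_n-\sum_ib_ig_{n,i}-W_n$, so
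\begin{equation}\label{xrec}
|x_{n+1}-rx_n|\le C\omega_n .
\end{equation}
From now on assume $|r|<1$. Young's convolution inequality gives $\sum_n|x_n|^2\le C(|x_0|^2+\sum_n\omega_n^2)$. Then \eqref{om} and \eqref{split} give $\sum_n|G_n|^2\le C\mathcal E$. Applying this to the trajectory restarted at $y_k$, we find
\[
\sum_{n\ge k}|G_n|^2\le C\sum_{n\ge0}\theta^{n/2}\varepsilon_{k+n}\qquad(k\ge0).
\]
The case $k=0$ and \eqref{basic} show that $\sum_n\varepsilon_n\le C|y_0|^2$. Summing over all $k$ now proves \eqref{sm2}.

\emph{Step 5: The pointwise estimates.}
Let $\Delta_n=y_{n+1}-y_n$. By \eqref{id} and monotonicity of $\nabla U$, a step of the method is nonexpansive, so $|\Delta_n|$ is nonincreasing. Thus \eqref{sm2} gives $|\Delta_n|\le C|y_0|/(n+1)$.

Taking $m=n$ in \eqref{evi} gives $D_{n,n}\le|x_n||\Delta_n|\le C|G_n||\Delta_n|$. The vector $Y_{n,i}-\Yb_n-(c_i-\bar\alpha)\Delta_n$ is a combination of the $G_{n,j}$ whose coefficients sum to zero. By \eqref{pair}, its inner product with $Y_{n,i}-\Yb_n$ is at most $CD_{n,n}$. Hence $|Y_{n,i}-\Yb_n|^2\le C|G_n||\Delta_n|$, and the same bound holds for $|g_n|^2$.

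Finally, $\Delta_n=-(1-r)x_n-\sum_ib_ig_{n,i}$, so \eqref{split} gives $|G_n|^2\le C(|\Delta_n|^2+|G_n||\Delta_n|)$. Therefore $|G_n|\le C|\Delta_n|$, which proves the first inequality in \eqref{sm3}. The second follows from $U(Y_{n,i})\le\ip{G_{n,i}}{Y_{n,i}}$ and \eqref{basic}. \hfill$\square$

\section*{Sharp Growth of the Nonlinear Sensitivity Constant}

We can now answer the question posed in the introduction.

\subsection*{Theorem 2 (Classification of Stiff Runge--Kutta Schemes)}

Let the method satisfy (H1) and (H2). For all sufficiently large $N$:
\begin{enumerate}
\item If it is algebraically stable and $|R(\infty)|<1$, then
\[ c\sqrt{\log N}\le\Gamma_N\le C\sqrt{\log N}. \]
\item If it is algebraically stable and $|R(\infty)|=1$, then $cN^{1/4}\le\Gamma_N\le C\sqrt N$. If in addition $M=0$, as for every Gauss method, then
\[ c\sqrt N\le\Gamma_N\le C\sqrt N. \]
\item If it is not algebraically stable, then
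\[ e^{cN}\le\Gamma_N\le e^{CN}. \]
\end{enumerate}
The upper bounds do not require (H2). The lower bounds hold already for $C^\infty$ strongly convex potentials.

\subsection*{Proof}

\subsubsection*{Upper bounds}

For any method satisfying (H1), \eqref{coer} gives $|y_{n+1}|+|G_n|\le C|y_n|$ and $|S_{n+1}|\le C(|S_n|+|G_n|)$. Hence $\Gamma_N\le e^{CN}$.

Suppose that the method is algebraically stable. If $b_i=0$, then $M_{ii}=0$, so $b_ja_{ji}=M_{ij}=0$ for all $j$. Stages of weight zero thus do not affect the output, and deleting them preserves (H1), algebraic stability and $R$. We may therefore assume that all $b_i>0$.

Insert \eqref{split} in \eqref{sens} and use $A\nu=\one$:
\begin{align*}
S_{n,i}&=(S_n-x_n)-\sum_ja_{ij}(H_{n,j}S_{n,j}+g_{n,j}),\\
S_{n+1}-rx_n&=(S_n-x_n)-\sum_ib_i(H_{n,i}S_{n,i}+g_{n,i}).
\end{align*}
This is one step of \eqref{sens}, started at $S_n-x_n$, with forcing $g_n$. The unforced step is nonexpansive by \eqref{id}, and the forcing contributes at most $C\omega_n$. Using \eqref{xrec},
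\[
|S_{n+1}-x_{n+1}|\le|S_n-x_n|+C\omega_n,
\qquad\text{so}\qquad |S_N|\le C|y_0|+C\sum_{n<N}\omega_n .
\]
Cauchy--Schwarz and \eqref{sm1} give $\Gamma_N\le C\sqrt N$. If $|r|<1$, then $\omega_n\le C(|G_n|+|G_{n+1}|)$ and \eqref{sm2} give $\sum_n(n+1)\omega_n^2\le C|y_0|^2$. Cauchy--Schwarz with weights $n+1$ then gives $\Gamma_N\le C\sqrt{\log N}$.

\subsubsection*{Reduction of the lower bounds}

The lower bounds rest on the fact that the Hessians can be chosen independently of the trajectory. We borrow the use of nonsmooth convex examples, followed by mollification, from Ref.~\onlinecite{SZ}.

\emph{Lemma.} Let $U:\mathbb R^d\to[0,\infty)$ be convex, not necessarily smooth, with $U(0)=0$. Suppose that \eqref{rk} holds for $n<N$ with subgradients $G_{n,i}\in\partial U(Y_{n,i})$. Then, for \emph{any} symmetric positive semidefinite matrices $H_{n,i}$, the solution of \eqref{sens} satisfies $|S_N|\le\Gamma_N|y_0|$.

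\emph{Proof of the lemma.} Convolution with even mollifiers gives smooth convex functions $U^\epsilon\ge U$ with $U^\epsilon(0)\le\epsilon^2$ and $U^\epsilon\to U$ locally uniformly. On $\mathbb R^{d+1}$, run the method from $(y_0,\epsilon)$ with
\[
\tilde U(y,t)=U^\epsilon(y)+\epsilon|y|^2+\epsilon t^2 .
\]
The minimizer $(y_\epsilon,0)$ satisfies $|y_\epsilon|^2\le\epsilon$. By \eqref{coer}, applied about this minimizer, the stages and gradients of the first $N$ steps remain bounded as $\epsilon\to0$. In the first $d$ coordinates, every limit point solves \eqref{rk} with subgradients of $U$. Such a solution is unique, by \eqref{coer} applied to differences. Hence the new stages and gradients converge to the given ones, extended by zero.

The last coordinate of stage $(n,i)$ is $\epsilon(1-2\epsilon(n+c_i)+O(\epsilon^2))$. By (H2), for small $\epsilon$ all stage points are distinct from each other and from the minimizer.

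Fix such an $\epsilon$, a stage point $p$, and a positive definite matrix $H$. For $\eta>0$ choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $|t\chi'|+|t^2\chi''|\le\eta$. A sufficiently slowly varying function of $\log t$ has these properties. Add to $\tilde U(w)$ the function
\[
\tfrac12\chi(|w-p|)\,(w-p)^T\bigl(H-\nabla^2\tilde U(p)\bigr)(w-p).
\]
The gradient at $p$ is unchanged and the Hessian at $p$ becomes $H$. On $|w-p|\le\eta$ the new Hessian is $(1-\chi)\nabla^2\tilde U(p)+\chi H+o(1)$, uniformly as $\eta\to0$. Strong convexity is therefore preserved for small $\eta$.

Do this in disjoint balls about all stage points, avoiding the minimizer, with $H=(H_{n,i}\oplus0)+\epsilon I$. Neither the trajectory nor the minimizer changes. Apply the definition of $\Gamma_N$ to the resulting potential and let $\epsilon\to0$. Continuity of \eqref{sens} in its data proves the lemma.

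In each case below we choose a trajectory first and the Hessians afterwards. Note that a step with all $H_{n,i}=0$ gives $S_{n+1}=S_n+\Delta_n$, where $\Delta_n=y_{n+1}-y_n$.

\subsubsection*{Case 1: The logarithmic lower bound}

This construction uses only (H1) and (H2). The trajectory comes from a quadratic with geometrically spaced rates, a known source of long descent paths~\cite{GBR}. We use the Hessians to turn the sensitivity along with the path at almost no loss, as in the quantum Zeno effect~\cite{AV}.

Fix $\eta>0$ so small that $\kappa=1-R(-\eta)\in(0,1)$. If $H_{n,i}=\eta P_n$ for all $i$, where $P_n$ is an orthogonal projection, then
\[
S_{n+1}=(I-\kappa P_n)S_n+\Delta_n+P_nf_n,\qquad |f_n|\le C|G_n| .
\]
Given $p_N$, define $p_n=(I-\kappa P_n)p_{n+1}$ backwards. Then
\begin{equation}\label{adj}
\ip{p_N}{S_N}\ge\sum_{n<N}\ip{p_{n+1}}{\Delta_n}-C\sum_{n<N}|P_np_{n+1}|\,|G_n| .
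\end{equation}
Suppose that $p^\perp$ is orthogonal to $p$ and has the same length, and that $P$ projects onto the line through $(\sin t)p-(\cos t)p^\perp$. Then $|Pp|=|p||\sin t|$ and
\[
(I-\kappa P)p=(1-\kappa\sin^2t)\,p+\kappa\sin t\cos t\;p^\perp .
\]
So one backward step can turn $p$ through any sufficiently small angle $\phi$, with $|Pp|\le C\phi|p|$ and $|(I-\kappa P)p|\ge(1-C\phi^2)|p|$.

Let $k_0$ be a large constant, let $k_1$ be the largest integer with $2\cdot4^{k_1}\le N$, and put $J=k_1-k_0+1$. In an orthonormal basis $e_{k_0},\dots,e_{k_1}$, take
\[
U(y)=\tfrac12\sum_k4^{-k}\ip{y}{e_k}^2,\qquad y_0=-J^{-1/2}\sum_ke_k .
\]
The multipliers $R_k=R(-4^{-k})$ lie in $(0,1-4^{-k}/2]$. Thus every $\Delta_n$ has nonnegative coordinates, and $|G_n|\le C\max_k4^{-k}R_k^n\le C/(n+1)$.

Set $p_N=e_{k_1}$. For each $k_0\le k<k_1$, use the backward steps $2\cdot4^k\le n<4^{k+1}$ to turn $p$ from direction $e_{k+1}$ to direction $e_k$, in equal angles $\phi_k=\pi/4^{k+1}$. In all other steps let $P_n=0$. Since $\sum_{k\ge k_0}4^k\phi_k^2$ is small for large $k_0$, we have $\frac12\le|p_n|\le1$ throughout.

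The last sum in \eqref{adj} is at most $C\sum_k\phi_k\le C$. Every term in the first sum is nonnegative. The steps $4^k\le n<2\cdot4^k$ contribute at least
\[
\tfrac12J^{-1/2}\bigl(R_k^{4^k}-R_k^{2\cdot4^k}\bigr)\ge cJ^{-1/2},
\]
because the expression in parentheses tends to $e^{-1}-e^{-2}$. The lemma gives $\Gamma_N\ge c\sqrt J-C$, and $J$ has order $\log N$.

\subsubsection*{Case 2: Algebraically stable methods with $r=\pm1$}

Reflections in two different lines compose to a rotation. We produce a similar rotation by placing the stages on different lines in a plane. An undamped stiff mode in a third coordinate then makes these stages compatible with a single convex potential.

By \eqref{Mnu} and semidefiniteness, $M\nu=0$, so $A^{-T}b=-rB\nu$. In particular $B\nu\ne0$, and $\gamma:=\nu^TB\nu>0$. Put $\sigma_{n,i}=r^n\nu_i$.

\emph{The planar motion.} For small $\psi>0$, seek a solution $y_n=(u_n,v_n)$ of the linear relations \eqref{rk} with
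\[
Y_{n,i}=\xi_{n,i}\,(1,\psi\sigma_{n,i}),\qquad G_{n,i}=\beta_{n,i}\,(-\psi\sigma_{n,i},1).
\]
With $\Sigma_n=\mathrm{diag}(\sigma_n)$, the stage equations are
\[
\xi_n=u_n\one+\psi A\Sigma_n\beta_n,\qquad A\beta_n=v_n\one-\psi\Sigma_n\xi_n .
\]
They are uniquely solvable for small $\psi$, and $\beta_n=v_n\nu-\psi u_nA^{-1}\sigma_n+O(\psi^2|y_n|)$. Writing $\tilde v_n=r^nv_n$ and using $A^{-T}b=-rB\nu$, we get
\[
u_{n+1}=u_n+\gamma\psi\tilde v_n+O(\psi^2|y_n|),\qquad
\tilde v_{n+1}=\tilde v_n-\gamma\psi u_n+O(\psi^2|y_n|).
\]
Hence $|y_{n+2}-y_n|\ge\gamma\psi|y_n|$ and $|y_{n+1}|\ge(1-C\psi^2)|y_n|$. Since $\ip{G_{n,i}}{Y_{n,i}}=0$, identity \eqref{id} gives $|y_{n+1}|\le|y_n|$, with equality if $M=0$.

Take $\psi$ to be a small constant if $M=0$, and $\psi=N^{-1/2}$ otherwise. Let $|y_0|=\rho$. In both cases $c\rho\le|y_n|\le\rho$ for $n\le N$. For any two stages $a,a'$,
\begin{equation}\label{cross}
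|\ip{G_a}{Y_{a'}}|\le C\psi\rho^2,\qquad \ip{G_a}{Y_{a'}}=0\ \text{ if }\sigma_a=\sigma_{a'} .
\end{equation}

\emph{The third coordinate.} Run the method on the scalar potential $t^2/(2\tau)$ from the initial value $1$. Its stage gradients are $\zeta_n=R(-1/\tau)^n(A+\tau I)^{-1}\one$, and its stage values are $\tau\zeta_n$. Take $\tau=\tau_0/N$ with $\tau_0$ a small constant. Since $R(-1/\tau)=r+O(\tau)$, we have $|\zeta_a-\sigma_a|\le C\tau_0$ during the first $N$ steps. The $\sigma_a$ belong to a fixed finite set. For small $\tau_0$ we therefore have $|\zeta_a-\zeta_{a'}|\ge c$ whenever $\sigma_a\ne\sigma_{a'}$.

Choose $\rho^2=\rho_0/(N\psi)$ with $\rho_0$ a sufficiently small constant. Then $\rho\le1$ for large $N$, and \eqref{cross} gives
\begin{equation}\label{compat}
\ip{G_a}{Y_{a'}}\le\tfrac12\tau(\zeta_a-\zeta_{a'})^2
\end{equation}
for all stages $a,a'$ of the first $N$ steps. Put $\hat Y_a=(Y_a,\tau\zeta_a)$ and $\hat G_a=(G_a,\zeta_a)$, and define on $\mathbb R^3$
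\[
U(w)=\max\Bigl\{0,\ \max_a\bigl(\ip{\hat G_a}{w}-\tfrac12\tau\zeta_a^2\bigr)\Bigr\}.
\]
This function is convex and nonnegative, and $U(0)=0$. At $w=\hat Y_{a'}$, the affine piece indexed by $a$ equals
\[
\tfrac12\tau\zeta_{a'}^2+\ip{G_a}{Y_{a'}}-\tfrac12\tau(\zeta_a-\zeta_{a'})^2 .
\]
By \eqref{compat}, the piece $a=a'$ attains the maximum. Thus $\hat G_{a'}\in\partial U(\hat Y_{a'})$, and the lemma applies to this trajectory, whose initial point has norm at most $\sqrt2$.

\emph{The Hessians.} Group the steps in consecutive pairs, starting at even $n$. A pair with zero Hessians adds $y_{n+2}-y_n$ to the planar part of $S$. A pair with all Hessians equal to $tI$ maps $S$ to $r^2S=S$ in the limit $t\to\infty$, because the forcing enters through $b^T(I+tA)^{-1}\to0$. We may therefore keep or discard each increment $y_{n+2}-y_n$ at will.

Each increment has length at least $c\psi\rho$. For one of the four signed coordinate vectors $e$ of the plane, the positive parts of $\ip{e}{y_{n+2}-y_n}$ thus sum to at least $cN\psi\rho$. Keep exactly the increments for which this inner product is positive. If $N$ is odd, use zero Hessians in the last step, which costs at most $2\rho$. The lemma gives
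\[
\Gamma_N\ge cN\psi\rho-C\ge c\sqrt{N\psi}-C .
\]
This has order $\sqrt N$ if $M=0$, and order $N^{1/4}$ otherwise.

\subsubsection*{Case 3: Methods that are not algebraically stable}

We adapt the necessity argument for algebraic stability~\cite{BB,Cr} to symmetric Jacobians. In \eqref{id}, take $x=e_1\in\mathbb R^2$. We first find $K_i$ with $\ip{K_i}{X_i}>0$ for all $i$ and $q:=|x^+|>1$.

If some weight is negative, choose $\xi$ with positive entries and $b^T\xi<0$, and take $K_i=t\xi_ie_1$ with $t>0$ small. Otherwise there are $\xi$ and $\eta>0$ with $\xi^TM\xi<-2\eta$. Take
\[
K_i=t\xi_ie_2+t^2\bigl(\xi_i(A\xi)_i+\eta\bigr)e_1 .
\]
Then $\ip{K_i}{X_i}=\eta t^2+O(t^4)$ and $|x^+|^2=1-(2\eta+\xi^TM\xi)t^2+O(t^4)$, so again a small $t$ works.

The matrices $H_i=K_iK_i^T/\ip{K_i}{X_i}$ are positive semidefinite and satisfy $H_iX_i=K_i$. Conjugating them by a rotation, we can arrange that $|S_{n+1}|\ge q|S_n|-C|G_n|$ for any given $S_n\in\mathbb R^2$.

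Let $U$ be a small positive multiple of $|y|^2$ and let $|y_0|=1$, so that $y_n$ and $G_n$ tend to zero. Choose $n_0$ with $|y_{n_0}|\le\frac12$ and $C|G_n|\le(q-1)/4$ for $n\ge n_0$. Zero Hessians in the first $n_0$ steps give $|S_{n_0}|=|y_{n_0}-y_0|\ge\frac12$. Using the expanding Hessians afterwards gives $|S_{n+1}|\ge\frac{1+q}2|S_n|$ by induction. The lemma completes the proof. \hfill$\square$

\section*{Analytical Results for Standard Integrators}

Table~\ref{tab} lists the consequences for common schemes. Every method in it is A-stable, with $|R'(-z)|$ of order $z^{-2}$, so the linear decay rate does not distinguish between them.

\begin{table}[h]\centering
\begin{tabular}{l@{\hskip2em}c@{\hskip2em}c@{\hskip2em}c}
\toprule
Method & $R(\infty)$ & Algebraically stable & $\Gamma_N$\\
\midrule
Backward Euler & $0$ & yes & $\Theta(\sqrt{\log N})$\\
Radau3, Radau5 & $0$ & yes & $\Theta(\sqrt{\log N})$\\
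Implicit midpoint & $-1$ & yes & $\Theta(\sqrt N)$\\
Gauss, $s$ stages & $(-1)^s$ & yes & $\Theta(\sqrt N)$\\
SDIRK2 & $0$ & no & $e^{\Theta(N)}$\\
Trapezoid & $-1$ & no & $\infty$\\
\bottomrule
\end{tabular}
\caption{Worst-case sensitivity constants on convex gradient flows. For the exact flow the constant is at most $1$.}
\label{tab}
\end{table}

SDIRK2 is Alexander's L-stable method~\cite{Al}, with $a_{11}=a_{22}=b_2=g$, $a_{21}=b_1=1-g$, $a_{12}=0$ and $g=1-1/\sqrt2$. It satisfies (H1) and (H2), and $M_{11}=(1-g)(3g-1)<0$. Thus L-stability does not prevent exponentially large gradients, even on a convex problem.

The trapezoid rule violates (H1), but it can be treated directly. For $V(y)=\max(y,0)^4$, $y_0=1$ and $z>\frac12$, it gives $y_N=1-2z$ for every $N\ge1$. Its gradient $\partial y_N/\partial z=-2$ does not decay at all. Since the trapezoid and midpoint rules share a stability function, $R$ alone does not determine $\Gamma_N$.

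\section*{Discussion}

The linear vanishing gradient bound contains two statements: decay like $1/z$, and uniformity in the number of steps. On convex gradient flows the first survives for every method satisfying (H1). The second fails for every such method satisfying (H2). Within this class the least possible loss is of order $\sqrt{\log N}$, and the Radau methods attain it at arbitrarily high order of accuracy.

The logarithmic upper bound extends to other parameters. Suppose that $V$ depends smoothly on a weight $w$, remains convex in $y$, and satisfies $|\partial_w\nabla V|\le L|\nabla V|$ at the stage points. The forcing in the corresponding sensitivity equation is then at most $L|G_n|$. For the methods in case 1, \eqref{sm2} gives $|\partial y_N/\partial w|\le CL\sqrt{\log(N+1)}\,|y_0-y^*|$. Apart from its use in training, \eqref{sm3} shows that Radau IIA methods, whose output is their last stage, converge at the last-iterate rates of the proximal point algorithm for every step size.

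Our lower bounds describe the worst case. The potentials depend on $N$ and have rapidly varying Hessians, and we do not claim that they are typical of trained networks. The polynomial and exponential examples use dimensions four and three, whereas the logarithmic example uses dimension of order $\log N$. One gap remains in Theorem 2: for algebraically stable methods with $|R(\infty)|=1$ and $M\ne0$, we have only placed the growth between $N^{1/4}$ and $N^{1/2}$. Variable step sizes and multistep methods are also left open.

\begin{thebibliography}{99}
\bibitem{FP} C. Fronk and L. Petzold, ``The vanishing gradient problem for stiff neural differential equations,'' arXiv:2508.01519.
\bibitem{FM} N. Farenga and A. Manzoni, ``Learning to evolve by matching velocities,'' arXiv:2611.00448.
\bibitem{CX} J. Chuharski, T. Xenakis, S. Murali, A. Edelman, and C. V. Rackauckas, ``Overcoming stiffness barriers in neural ODE training,'' arXiv:2612.50038.
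\bibitem{AXK} B. Amos, L. Xu, and J. Z. Kolter, ``Input convex neural networks,'' in \emph{Proceedings of ICML} (2017).
\bibitem{Br} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert} (North-Holland, 1973).
\bibitem{BB} K. Burrage and J. C. Butcher, ``Stability criteria for implicit Runge--Kutta methods,'' SIAM J. Numer. Anal. \textbf{16}, 46 (1979).
\bibitem{Cr} M. Crouzeix, ``Sur la B-stabilit\'e des m\'ethodes de Runge--Kutta,'' Numer. Math. \textbf{32}, 75 (1979).
\bibitem{De} K. Dekker, ``Error bounds for the solution to the algebraic equations in Runge--Kutta methods,'' BIT \textbf{24}, 347 (1984).
\bibitem{HW} E. Hairer and G. Wanner, \emph{Solving Ordinary Differential Equations II}, 2nd ed. (Springer, 1996).
\bibitem{BL} H. Brezis and P.-L. Lions, ``Produits infinis de r\'esolvantes,'' Israel J. Math. \textbf{29}, 329 (1978).
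\bibitem{Gu} O. G\"uler, ``On the convergence of the proximal point algorithm for convex minimization,'' SIAM J. Control Optim. \textbf{29}, 403 (1991).
\bibitem{HS} A. R. Humphries and A. M. Stuart, ``Runge--Kutta methods for dissipative and gradient dynamical systems,'' SIAM J. Numer. Anal. \textbf{31}, 1452 (1994).
\bibitem{HL} E. Hairer and C. Lubich, ``Energy-diminishing integration of gradient systems,'' IMA J. Numer. Anal. \textbf{34}, 452 (2014).
\bibitem{RS} A. E. Ramirez and A. J. Salgado, ``Bochner stability for B-stable DIRK schemes,'' arXiv:2608.27210.
\bibitem{SZ} J. M. Sanz-Serna and K. C. Zygalakis, ``Contractivity of Runge--Kutta methods for convex gradient systems,'' arXiv:1909.09971.
\bibitem{NSV} R. H. Nochetto, G. Savar\'e, and C. Verdi, ``A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations,'' Comm. Pure Appl. Math. \textbf{53}, 525 (2000).
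\bibitem{Wi} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' Manuscripta Math. \textbf{5}, 299 (1971).
\bibitem{GBR} C. Gupta, S. Balakrishnan, and A. Ramdas, ``Path length bounds for gradient descent and flow,'' arXiv:1908.01089.
\bibitem{AV} Y. Aharonov and M. Vardi, ``Meaning of an individual `Feynman path',\,'' Phys. Rev. D \textbf{21}, 2235 (1980).
\bibitem{Al} R. Alexander, ``Diagonally implicit Runge--Kutta methods for stiff O.D.E.'s,'' SIAM J. Numer. Anal. \textbf{14}, 1006 (1977).
\end{thebibliography}

\end{document}
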